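# On the Memory That Newton's Method Needs in a Curved Narrow Valley

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the iterations that Newton's method, with unit trial steplength and backtracking, needs to travel along a curved narrow valley. The objective function is $\varphi+(\rho/2)c^2$, where $\varphi$ and $c$ are analytic scalar functions, $c$ has a positive-definite Hessian, and $\rho\to\infty$. The starting point is random in a fixed open set near a nondegenerate minimizer of $\varphi$ on $\{c=0\}$, and the distance to this minimizer is to be reduced by a fixed factor. With the Armijo line search, the count has order $\rho^{1/3}$. With the nonmonotone line search and a memory $M$ such that $M/\log\rho\to\infty$, it has order $\log\rho$ in probability. If $M=o(\log\rho)$, some unit step is rejected with probability tending to one. For Dai's modified nonmonotone line search with $M=o(\log\rho/\log\log\rho)$, the count is $\rho^{1/3+o(1)}$ in probability, so the memory gives no gain in the exponent.

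**Key Words.** Unconstrained optimization, Newton method, nonmonotone line search, curved valleys, iteration complexity, expanding maps.

## 1. Introduction

The usual argument for the nonmonotone line search of Grippo, Lampariello, and Lucidi (Ref. 1) is that a monotone method is forced to take short steps in a curved narrow valley; see Refs. 2–3. The general theory does not express this advantage. The R-linear convergence theorem of Dai (Ref. 2) and the complexity bounds of Refs. 4–5 show that nonmonotone methods retain the guarantees of monotone ones.

Reference 2 leads to two further questions. Its Theorem 3.2 shows, under uniform convexity, that some memory accepts the steps of a method with a suitable linear convergence property. How much memory is needed in a valley? Its Section 4 proposes, for Newton's method, a modified search that is expected to cope with curved valleys as well. Does it?

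We study these questions for the function

$$f(x)=\varphi(x)+(\rho/2)c(x)^2,\qquad x\in R^n,\quad n\ge2, \tag{1}$$

which has a narrow valley along the surface $c=0$ when $\rho$ is large.

**Assumption 1.1.** The real functions $\varphi$ and $c$ are analytic near a point $x^*$ with $c(x^*)=0$ and $\nabla c(x^*)\ne0$. The matrix $\nabla^2c(x^*)$ is positive definite. For some $\lambda^*$, the Lagrangian $q=\varphi+\lambda^*c$ satisfies $\nabla q(x^*)=0$, and $\nabla^2q(x^*)$ is positive definite on $T=\nabla c(x^*)^\perp$.

This assumption is in force throughout. Penalty Function I of Ref. 6, which is Problem MGH23 in the experiments of Ref. 2, is of this type.

With $g_k=\nabla f(x_k)$, Newton's method is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-\nabla^2f(x_k)^{-1}g_k. \tag{2}$$

Fix $\sigma\in(0,1)$ and $\delta\in(0,1/2)$. For an integer $M\ge1$, which may depend on $\rho$, consider the test

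$$f(x_k+\alpha d_k)\le\max_{0\le j\le\min\{k,M-1\}}f(x_{k-j})+\delta\alpha g_k^Td_k. \tag{3}$$

The *original* nonmonotone search takes the first of $1,\sigma,\sigma^2,\ldots$ that passes (3). The *Armijo* search is the case $M=1$. The *modified* search of Ref. 2 takes $\alpha_k=1$ if this passes (3), and the Armijo steplength otherwise.

The starting point lies in the nonempty open set

$$U=\{x:\ K\|x-x^*\|^2<c(x)<\|x-x^*\|/K\}, \tag{4}$$

where $K$ is a large constant depending only on $\varphi,c,\delta$. Thus, $x_0$ is on the outer wall of the valley. We take $x_0$ random, with any density on $U$ that does not depend on $\rho$. Nothing else is random. For a fixed $\tau\in(0,1/2]$, the iteration count is

$$N=\min\{k:\ \|x_k-x^*\|\le\tau\|x_0-x^*\|\}. \tag{5}$$

Section 2 gives the basic estimates and the elementary benchmark that $N$ has order $\rho^{1/3}$ for the Armijo search. There are then three main results.

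First, with unit steps, $N$ has order $\log\rho$ in probability; see Section 3.

Second, $\log\rho$ is the order of the memory needed to accept these steps; see Section 4. If $M/\log\rho\to\infty$, both nonmonotone searches accept all of them with probability tending to one, and so are exponentially faster than the Armijo search. If $M/\log\rho\to0$, this probability tends to zero. Moreover, $N\ge\rho^{\gamma/M}$ then holds with probability as close to one as desired, for a small enough constant $\gamma>0$.

Third, for the modified search with $M=o(\log\rho/\log\log\rho)$, the ratio $\log N/\log\rho$ tends to $1/3$ in probability; see Section 5. This covers every fixed $M$. Hence, for this search, the count falls from $\rho^{1/3+o(1)}$ to order $\log\rho$ within a narrow range of memories.

The mechanism is as follows. If the height of $x_k$ above the valley floor is $\rho^{-e_k}$, a unit step gives approximately

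$$e_{k+1}=\min\{2e_k,\,2-2e_k\},$$

which is the tent map. A monotone search holds the iterates near the unstable fixed point $e=2/3$, where steps have length about $\rho^{-1/3}$. Unit steps let them wander. About once in $\log\rho$ iterations they reach $e\approx1$, and a step with length of order one follows. The line search has to remember the last such event until the next one occurs.

Among related works, Jarre (Ref. 7) proved that piecewise-linear descent paths need exponentially many segments on a chained Rosenbrock function. Brooks (Ref. 8) measured an exponent corresponding to about $\rho^{1/3}$ for a monotone Levenberg–Marquardt method in a curved valley. Möller (Ref. 9) compared plain and damped Newton iterations in such valleys experimentally. Davis, Drusvyatskiy, and Jiang (Ref. 10) proved fast convergence of a gradient method that is designed to alternate returns to the valley floor with long steps. Here the algorithms are left unchanged, and the alternation has to be derived from their dynamics.

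We use the augmented Newton system for penalty functions (Ref. 11) and two ideas from the theory of expanding maps: escape through a hole (Ref. 12) and the variation inequality of Lasota and Yorke (Ref. 13). All the estimates needed are proved below.

## 2. Analyses of the Newton Step in a Valley

Put $\varepsilon=1/\rho$ and $L=\log\rho$. Scaling $f$ and adding a constant changes none of the methods, so we may take

$$f=u^2/2+\varepsilon q,\qquad u=c-\lambda^*\varepsilon.$$

Define

$$v=u+\varepsilon,\qquad s=\varepsilon/v,\qquad t=\log v,\qquad z=t+L/2. \tag{6}$$

We call $v$ the *height*. Note that $vs=\varepsilon$ and $v/s=e^{2z}$. Let $y$ be the orthogonal projection of $x-x^*$ on $T$, with the norm $|y|^2=y^T\nabla^2q(x^*)y$. Write

$$a=\nabla c,\qquad A=\nabla^2c,\qquad P=\nabla^2q,\qquad B=(1-s)A+sP.$$

Fix $\bar s\in(1,2)$ such that, at $x^*$ and on $T$, we have $B\succ0$ and $sP\preceq(3/2)B$ for $0\le s\le\bar s$. Let $\Omega$ be the set of points near $x^*$ with

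$$|y|\le r,\qquad \varepsilon/\bar s\le v\le r.$$

The letters $C$ and $\gamma$ denote positive constants that may change from line to line and never depend on $\rho$, $M$, or $k$. The symbol $\asymp$ means equality up to such factors. A constant is *absolute* if it depends only on $\varphi$ and $c$. We choose $r$, and then $1/K$, small in terms of $\delta$ and absolute constants.

We have $\nabla^2f=aa^T+vB$. If $\nu$ is defined by $u+a^Td=v\nu$, the Newton equation becomes

$$Bd+\nu a=-s\nabla q,\qquad a^Td-v\nu=-v(1-s). \tag{7}$$

This system is nonsingular at $x=x^*$, $v=0$, for all $s\in[0,\bar s]$. Also, $x$ is an analytic function of $y$ and $c=v(1-s+\lambda^*s)$. Hence $d$ and $\nu$ are analytic functions of $(y,v,s)$, including at $v=0$ and $s=0$, and these functions do not depend on $\rho$.

**Lemma 2.1.** Let $x\in\Omega$, $\alpha\in(0,1]$, and $x_+=x+\alpha d$. Then $\nabla^2f(x)\succeq\gamma vI$, $s_+\le\bar s$, and

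$$\|d\|+|\nu|\le C(v+s|y|), \tag{8}$$

$$v_+\asymp(1-\alpha)v+\alpha(v^2+\varepsilon)+\alpha^2s^2|y|^2,\qquad \|x_+-x\|^2\le Cv_+, \tag{9}$$

$$|y_+|\le(1-\gamma\alpha s)|y|+C\alpha v. \tag{10}$$

All the constants are absolute.

**Proof.** Since $B$ is uniformly positive definite on $a^\perp$, we have $B+Caa^T\succeq\gamma I$. This gives the bound on the Hessian.

Let $B_T$ and $P_T$ be the restrictions to $T$ at $x^*$. Since $x-x^*=y+O(v+|y|^2)$, the system (7) gives (8) and

$$d=-sB_T^{-1}P_Ty+O(v+s|y|^2). \tag{11}$$

The operator $sB_T^{-1}P_T$ is selfadjoint for the norm $|\cdot|$, with eigenvalues in $[\gamma s,3/2]$. This proves (10).

By Taylor's formula and $A\succ0$,

$$v_+=(1-\alpha)v+\alpha(\varepsilon+v\nu)+Q,\qquad Q=c(x_+)-c(x)-\alpha a^Td\asymp\alpha^2\|d\|^2. \tag{12}$$

If $s$ is below a small absolute constant, then $B$ is positive definite on $R^n$, and

$$\nu=(u-sa^TB^{-1}\nabla q)/(v+a^TB^{-1}a)\ge\gamma v-Crs.$$

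Otherwise, $v^2+|v\nu|\le Cr\varepsilon$. In both cases,

$$(1-Cr)\varepsilon+\gamma v^2\le\varepsilon+v\nu\le C(\varepsilon+v^2).$$

With (11)–(12), this yields (9) and $v_+\ge\varepsilon/\bar s$. □

Apart from an event of arbitrarily small probability, $x_0$ lies in a compact set $U_0\subset U$ on which its density is bounded. It suffices to prove our theorems on such a set. From now on, $\rho$ is large, and constants may also depend on $U_0$, the density bound, $\tau$, $\sigma$, and $\delta$.

Let $\Omega_1$ be the part of $\Omega$ where $\|x-x^*\|\ge\tau\,\mathrm{dist}(x^*,U_0)$. On $\Omega_1$, either $|y|\ge\gamma$ or $v\ge\gamma$, so that

$$v+s|y|\asymp v+s\ge2\sqrt\varepsilon.$$

By (8) and (12), $v_+\le(1-\alpha/2)v+C\alpha(\varepsilon+s|y|^2)$. Together with (10), this shows that $V=|y|+C_1v$, with a large absolute constant $C_1$, satisfies

$$V_+\le V-\gamma\alpha(v+s)\quad\text{on }\Omega_1.$$

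Thus, iterates started in $U_0$ remain in $\Omega_1$ for $k<N$. Moreover, along any run of iterates in $\Omega_1$,

$$\sum_k\alpha_k(v_k+s_k)\le C. \tag{13}$$

For a unit step from $\Omega_1$, relation (9) gives

$$v_+\asymp v^2+s^2,\qquad s_+\asymp e^{-2|z|}. \tag{14}$$

We also have, with absolute constants,

$$f(x')-f(x)=(v'^2-v^2)/2+O(\varepsilon\|x'-x\|), \tag{15}$$

$$g^Td=-u^2+uv\nu+\varepsilon\nabla q^Td=-v^2+O(v^3+\varepsilon(v+s)). \tag{16}$$

**Lemma 2.2.** There is a constant $K_1$ such that the following hold on $\Omega_1$.

(i) If $v\ge K_1\varepsilon^{2/3}$, the unit step passes the Armijo test and gives $v_+\le v/2$.

(ii) If $v<K_1\varepsilon^{2/3}$, the Armijo steplength satisfies $\alpha s\asymp\varepsilon^{1/3}$ and gives $v_+\asymp\varepsilon^{2/3}$.

**Proof.** In case (i), we have $s^2\le v/K_1^3$ and $\varepsilon s\le v^2/K_1^3$. By (9), $v_+/v\le C(r+K_1^{-3})+o(1)$, with $C$ absolute. The claim follows from (15)–(16) and $\delta<1/2$.

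In case (ii), $\|d\|\asymp s\ge\gamma\varepsilon^{1/3}$ and $v^2\le C\varepsilon s$. Expanding $u^2/2$ as in (12), we get

$$f(x+\alpha d)-f(x)-\alpha g^Td\le C\alpha\varepsilon s\,[\alpha+(\alpha s)^3/\varepsilon].$$

Also, $-g^Td\ge\gamma v\|d\|^2\ge\gamma\varepsilon s$. The test therefore holds when $\alpha s/\varepsilon^{1/3}$ is small, so backtracking ends with $\alpha s\ge\gamma\varepsilon^{1/3}$.

Conversely, if $f$ decreases, then (9) and (15) give $\gamma(\alpha s)^4\le v^2+C\varepsilon\alpha s$. Hence $\alpha s\le C\varepsilon^{1/3}$. The estimate of $v_+$ follows from (9). □

All three searches begin with a run of unit steps of type (i), which we call the *initial descent*. By (4) and (8), its length is at most

$$Cv_0+o(1)\le\|x_0-x^*\|/8, \tag{17}$$

where $C$ is absolute. Hence the remaining steps before $N$ have total length at least $\gamma$.

**Theorem 2.1.** For every $x_0\in U$ and all large $\rho$, the Armijo search gives $N\asymp\rho^{1/3}$. For every $M$, both nonmonotone searches give $N\le C\rho^{1/3}\log\rho$.

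**Proof.** Each search takes at least the Armijo steplength. By (13), at most $C\rho^{1/3}$ iterates fall under case (ii) of Lemma 2.2. Each run in case (i) has at most $CL$ steps. This proves the second claim.

For the Armijo search, $v_k\le C\varepsilon^{2/3}$ after the initial descent. The later runs in case (i) therefore have bounded length, which gives the upper bound. By (9), each later step has length at most $C\varepsilon^{1/3}$, which gives the lower bound. □

## 3. Logarithmic Complexity of Unit Steps

Let $\mathcal N$ denote the map $x\mapsto x+d$. Volumes, densities, and Jacobians refer to the coordinates $(y,t)$.

By (12), the height after a unit step is an analytic function of $(y,v,s)$ of the form

$$v_+=G_1(y)v^2+G_2(y)vs+G_3(y)s^2+O((v+s)^3).$$

From (8), (9), and (12), we have $G_1\asymp1$, $G_2=1+O(|y|)$, and $G_3\asymp|y|^2$. Thus, on $\Omega_1$,

$$y_+=y+O(v+s),\qquad t_+=-L+\psi(y,z)+O(v+s), \tag{18}$$

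where

$$\psi=\log(G_1e^{2z}+G_2+G_3e^{-2z}).$$

Since $\partial_t=v\partial_v-s\partial_s$, the error bounds also hold for the first derivatives in $(y,t)$.

For a small constant $\kappa$, divide $\Omega_1$ into

$$S_1=\{s/v\le\kappa\},\quad S_2=\{v/s\le\kappa,\ s\le\kappa\},\quad S_3=\{\kappa<v/s<1/\kappa\},\quad S_4=\{s>\kappa\}.$$

Points of $S_1\cup S_2$ are called *regular*. Outside $S_1$, we have $|y|\ge\gamma$. The set $S_3\cup S_4$ has bounded volume, while $\Omega$ has volume $O(L)$. Again with first derivatives,

$$t_+=2t+\log G_1(y)+O(v+s/v)\quad\text{on }S_1, \tag{19}$$

$$t_+=-2t-2L+\log G_3(y)+O(s+v/s)\quad\text{on }S_2. \tag{20}$$

Formula (19) holds, with absolute constants, on the product of a ball in $y$ and an interval in $t$. Formula (20) holds on the product of an annulus and an interval. For small $r$ and $\kappa$, the map $\mathcal N$ is thus, on each set, a small Lipschitz perturbation of a map with Lipschitz inverse. In particular, it is injective on $S_1$ and on $S_2$.

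**Lemma 3.1.** Let $\mu$ be a measure on $\Omega_1$ with density at most 1, carried by points where $\max\{v,s\}\ge\gamma_0>0$. Restrict $\mu$ to the points $x$ for which $x,\ldots,\mathcal N^{j-1}x$ are regular. The image of this restriction under $\mathcal N^j$ has density at most

$$C(2^{-j}+L^{-1}e^{-\gamma j/L}), \tag{21}$$

where $C$ depends on $\gamma_0$. The sum of (21) over $j\ge0$ is bounded.

**Proof.** By (14) and (18)–(20), a regular step has Jacobian determinant $\pm2[1+O(v+s+s_+)]$, of modulus at least 1. By (13), the determinant of $j$ such steps has modulus at least $\gamma2^j$.

Record the sets visited as a word of length $j$ in the letters 1 and 2. The map $\mathcal N^j$ is injective on the points with a given word. The density is therefore at most $C2^{-j}$ times the number of words that occur.

On $S_1$, we have $v^2/C\le v_+\le Cv^2$, where $Cr\le1/e$. This restricts the words in two ways.

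First, the height after the first step is at least $\gamma$, by (14). So the next $\log_2L-C$ letters are all 1.

Second, $v\ge\sqrt\varepsilon$ on $S_1$. So the letter 1 never occurs $b=\lceil\log_2L\rceil+1$ times in a row.

A word with the second property, followed by a 2, splits uniquely into blocks $1\cdots12$ of lengths between 1 and $b$. The number $\chi=(1+2^{-b-1})/2$ satisfies $2\chi-1\le\chi^{b+1}$, that is, $\chi+\cdots+\chi^b\le1$. By induction, there are at most $\chi^{-i}$ concatenations of blocks with total length $i$. Since $2^b\asymp L$, the two restrictions leave at most $C(1+2^jL^{-1}e^{-\gamma j/L})$ words. □

On $S_3\cup S_4$, the Jacobian can vanish. The next lemma deals with this.

**Lemma 3.2.** For each $\vartheta>0$, there is a constant $C_\vartheta$ with the following property for large $\rho$. After a set of volume at most $\vartheta$ is removed from $S_3\cup S_4$, the image under $\mathcal N$ of the volume measure on the rest has density at most $C_\vartheta$.

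**Proof.** On $S_3$, use the coordinates $(y,z)$, and $(y_+,t_++L)$ for the image. By (18), $\mathcal N$ converges in $C^1$, on a fixed compact set, to $(y,\psi(y,z))$. For each $y$, the determinant of this map vanishes at one value of $z$.

On $S_4$, use $(y,\log s)$ and $(y_+,t_+)$. Then $\mathcal N$ converges in $C^1$, on a fixed compact set, to the map obtained by setting $v=0$. For $y\ne0$, its determinant is analytic in $s$, and its modulus tends to 2 as $s\to0$. It has therefore finitely many zeros in $[\kappa,\bar s]$.

These changes of coordinates preserve volume. In each case, the zeros of the limiting determinant form a compact null set. Remove an open neighborhood of it with volume at most $\vartheta/2$. By compactness and $C^1$ convergence, the rest is covered by a fixed finite number of balls on which $\mathcal N$ is injective and its determinant is bounded away from zero. □

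**Theorem 3.1.** Consider (2) with $\alpha_k\equiv1$. For every $p>0$, there are constants $\gamma,C>0$ such that, for all large $\rho$,

$$\Pr(\gamma\log\rho\le N\le C\log\rho)\ge1-p.$$

**Proof.** A visit to $S_4$ has $s>\kappa$, and a visit to $S_3$ has $s_+\ge\gamma$. By (13), an orbit makes at most $H$ such visits before leaving $\Omega_1$, where $H$ does not depend on $\rho$.

Consider a measure with bounded density that is carried as in Lemma 3.1. The law of $x_0$ is one. By (21), the orbits that stay regular for $\Lambda L$ steps have mass at most $Ce^{-\gamma\Lambda}+o(1)$. Choose $\Lambda$ so that this is below $p/(4H+4)$, and discard them.

Each remaining orbit leaves $\Omega_1$ or enters $S_3\cup S_4$ within $\Lambda L$ steps. Summing (21) shows that the entry points have bounded density. By Lemma 3.2, after a further mass $p/(4H+4)$ is discarded, their images have bounded density too. By (14), these images satisfy $\max\{v,s\}\ge\gamma$.

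The argument can thus be repeated for the images that lie in $\Omega_1$, with new constants that are still independent of $\rho$. After $H+1$ rounds, every orbit not discarded has left $\Omega_1$. So $\Pr(N>CL)\le p/2$.

For the lower bound, note that the first $\log_2L-C$ steps belong to the initial descent. At later times, (21) is at most $C/L$. The probability of entering $S_3\cup S_4$ by time $\theta L$ is therefore at most $C\theta$. Moreover,

$$\int_\Omega(v+s)\,dy\,dt\le C.$$

By (8), the expected length covered by regular orbits between the end of the initial descent and time $\theta L$ is at most $C\theta$. From (17) and Markov's inequality, $\Pr(N\le\theta L)\le C\theta$. It remains to take $\theta$ small. □

## 4. Relations between the Memory and the Iteration Count

A long memory preserves the behavior just described.

**Theorem 4.1.** Consider the original or the modified nonmonotone search. For every $p>0$, there are constants $\gamma,C>0$ with the following property. If $\rho$ is large and $M\ge C\log\rho$, then, with probability at least $1-p$,

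$$\alpha_k=1\ \text{ for all }k<N,\qquad \gamma\log\rho\le N\le C\log\rho.$$

**Proof.** By Theorem 3.1, it suffices to check (3) along a unit-step orbit with $N\le M$. The maximum in (3) is then at least $f(x_0)$. By (4), (9), and the decrease of $V$,

$$v_{k+1}\le C(V_0^2+\varepsilon)\le Cv_0/K,\qquad k<N,$$

with $C$ absolute. By (15)–(16),

$$f(x_0)-f(x_{k+1})\ge(1-C/K^2)v_0^2/2-O(\varepsilon),\qquad -g_k^Td_k\le(1+Cr)v_0^2+O(\varepsilon).$$

Since $\delta<1/2$, the test holds. □

For a short memory, we first express (3) in terms of heights. Let

$$W_k=\max_{0\le j\le\min\{k,M-1\}}v_{k-j},$$

let $\hat v_k$ be the height of $x_k+d_k$, and put $\hat t_k=\log\hat v_k$. From now on, $\eta\in(0,1/20]$ is fixed, and constants may depend on it.

**Lemma 4.1.** Suppose that $M\le L$, $k<N$, and $W_k\ge\varepsilon^{2/3-\eta}$. The unit step passes (3) if $\hat v_k\le(1-\varepsilon^\eta)W_k$, and fails if $\hat v_k\ge(1+\varepsilon^\eta)W_k$. Whenever it fails,

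$$v_k\le C\varepsilon^{2/3+\eta/2}. \tag{22}$$

**Proof.** By (9), the points in the maximum in (3) are within $CM\sqrt{W_k}$ of $x_k$.

If $v_k\ge\varepsilon^{2/3}$, then $\hat v_k\le(Cr+o(1))W_k$ and $-g_k^Td_k\le(1+Cr+o(1))W_k^2$, with $C$ absolute. The test holds by (15).

If $v_k<\varepsilon^{2/3}$, then (14)–(16) turn the test into

$$\hat v_k^2\le W_k^2+O(\varepsilon^{4/3}+\varepsilon M\sqrt{W_k}+\varepsilon\sqrt{\hat v_k}).$$

The error is $o(\varepsilon^\eta)\max\{W_k,\hat v_k\}^2$, which proves the first two claims. Failure implies $s_k^2\ge\gamma W_k$, and hence (22). □

**Theorem 4.2.** Consider the original or the modified nonmonotone search, with $M=o(\log\rho)$. With probability tending to one, some unit step is rejected before iteration $N$. Further, for every $p>0$, there is $\gamma>0$ such that, for all large $\rho$,

$$\Pr(N\ge\rho^{\gamma/M})\ge1-p.$$

**Proof.** Fix $\theta\in(0,1/4)$ and put $D=\theta L/M$, so that $D\to\infty$. Let $k_1$ be the first index with $t_k\le-D$. It is reached during the initial descent, and $k_1\le\log_2L+C$.

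The unit-step orbit cannot enter the band $|z|\le D$ before time $\log_2L-C$. By (14), it is regular until it enters the band or leaves $\Omega_1$. By Lemma 3.1, the probability of entry by time $k_1+M$ is at most $CMD/L=C\theta$. Exclude this event.

Then (14) gives $v_k\le Ce^{-2D}$ along this orbit for $k_1<k\le\min\{N,k_1+M\}$. By Lemma 4.1, its steps are accepted as long as $x_{k_1-1}$ is in the memory. When that point leaves the memory, all the remembered heights are at most $e^{-D}$. The maximum in (3) never increases, so (15) yields

$$v_k\le e^{-D}+C\sqrt\varepsilon\le2e^{-D},\qquad k_1\le k\le N. \tag{23}$$

By (9) and (17), $N\ge\gamma e^{D/2}\ge\rho^{\theta/(3M)}$. This proves the second claim.

Suppose also that no unit step is rejected before $N$. By (14) and (23), the points $x_0,\ldots,x_{N-2}$ are regular. By Lemma 3.1, the expectation of $\sum_{k_1\le k\le N}\sqrt{v_k}$ over this event is at most

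$$C\int_{-\infty}^{1-D}e^{t/2}\,dt+Ce^{-D/2}=o(1).$$

But the sum is at least $\gamma$, by (9) and (17). The event has therefore probability $o(1)$. Since $\theta$ is arbitrary, the first claim follows. □

## 5. Modified Nonmonotone Line Search with a Short Memory

For the modified search, we now show that a short memory gives no gain in the exponent. We describe the step that follows a rejection, prove that $W_k$ falls almost to $\varepsilon^{2/3}$, and prove that it cannot recover.

Let $d^0$ be the solution of (7) at $(y,0,s)$. Evaluating $\nabla q$ and $A$ at the corresponding point of the surface $c=0$, put

$$m_1=-\nabla q^Td^0,\qquad m_2=(d^0)^TAd^0,\qquad \alpha^*=[8(1-\delta)\varepsilon m_1/m_2^2]^{1/3}.$$

**Lemma 5.1.** Let $x\in\Omega_1$ satisfy (22). Then $\alpha^*s\asymp\varepsilon^{1/3}$, and

$$-\partial_t\log m_2\asymp1,\qquad \partial_t\log\alpha^*\asymp1. \tag{24}$$

The first and second derivatives of $\log m_2$ and $\log\alpha^*$ in $(y,t)$ are bounded. A step with a fixed $\alpha\asymp\alpha^*$ satisfies, together with first derivatives,

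$$y_+=y+O(\varepsilon^{1/3}),\qquad t_+=2\log\alpha+\log(m_2/2)+O(\varepsilon^{\eta/2}). \tag{25}$$

Unless $\log\alpha^*$ is within $\varepsilon^{\eta/4}$ of a multiple of $\log\sigma$, the Armijo steplength is the largest power of $\sigma$ not exceeding $\alpha^*$.

**Proof.** On the tangent plane of the surface, choose a basis in which $A=I$ and $B/s=(1/s-1)A+P$ is diagonal. Its entries $w_i$ satisfy $w_i\asymp1/s$ and $\partial_tw_i=1/s$. If $\pi_i$ are the tangential components of $\nabla q$, then

$$m_j=\sum_i\pi_i^2w_i^{-j}\asymp s^j$$

for $j=1,2$. Define $m_3$ by the same formula. Then

$$\partial_t\log m_2=-\frac{2m_3}{sm_2},\qquad 3\,\partial_t\log\alpha^*=\frac{4m_3}{sm_2}-\frac{m_2}{sm_1}.$$

Since $m_2^2\le m_1m_3$, we get (24). The derivative bounds hold because $m_1/s$ and $m_2/s^2$ are analytic in $(y,s)$ and bounded away from zero.

We have $d=d^0+O(v)$. For $\alpha s\asymp\varepsilon^{1/3}$, formula (12) gives, with first derivatives,

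$$v_+=\tfrac12\alpha^2m_2\,[1+O(v\varepsilon^{-2/3}+v/s+\varepsilon^{1/3})].$$

This proves (25). For such $\alpha$,

$$f(x+\alpha d)-f(x)-\delta\alpha g^Td=\alpha^4m_2^2/8-(1-\delta)\alpha\varepsilon m_1+O(\varepsilon^{4/3+\eta/2}).$$

The Armijo test thus reads $\alpha\le\alpha^*[1+O(\varepsilon^{\eta/2})]$. Steplengths with $\alpha s/\varepsilon^{1/3}$ large fail, by the proof of Lemma 2.2. □

**Lemma 5.2.** Consider the modified search with $M=o(L/\log L)$. With probability tending to one, there is an index $m<N$ such that

$$W_m\le\varepsilon^{2/3-\eta},\qquad \|x_m-x_0\|\le\|x_0-x^*\|/4.$$

**Proof.** We follow a one-parameter family of orbits and show that the values of $t_k$ cannot concentrate near $\log W_k$. Put

$$t^*=-2L/3,\qquad t_{\rm low}=t^*+\eta L,\qquad t_{\rm top}=-20\log L.$$

With $\zeta=z-\frac14\log(G_3/G_1)$ and $E(y)=G_2/(2\sqrt{G_1G_3})$, we have

$$\psi_z=2\sinh2\zeta\,/\,(E+\cosh2\zeta). \tag{26}$$

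Let $\ell$ be the largest integer with $2^\ell\le\gamma_1L$, and let $w=K_22^{-\ell}$. Here $\gamma_1$ is a small constant and $K_2$ is a large one. Only times $k\le L^2$ are considered.

*Step 1. An auxiliary process.* The first iterate with $t\le t_{\rm top}$ is reached in the initial descent, at an index within a bounded distance of $k_0=\lfloor\log_2\log L\rfloor$. Shift the indices so that this index is $k_0$. The iterate has $t\in[3t_{\rm top},t_{\rm top}]$, and its density is at most $C/\log L$ by Lemma 3.1.

Fix its coordinate $y$ and write $t_{k_0}=2^{k_0}\theta$. Then $\theta$ ranges over an interval of length $\asymp1$. By Fubini's theorem, we may neglect sets of $\theta$ whose measure is $o(1)$ uniformly in $y$.

For the auxiliary process, set $t_j=t_{\rm top}$ for $j<k_0$, and let

$$R_k=\max\{t_{\rm low},t_k,\ldots,t_{k-M+1}\}.$$

At step $k$, the orbit is *deleted* if $|\zeta_k|\le w$. Otherwise, it takes the unit step if $\hat t_k\le R_k$. In the remaining case, called a *rejection*, its steplength is the largest power of $\sigma$ not exceeding $\alpha^*$. By (14), a rejection implies (22).

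The sequence $R_k$ is nonincreasing, and $t_k\le t_{\rm top}$. Every step has length $O(L^{-10})$, and every unit step has $v_k+s_k=O(L^{-10})$. The total movement is therefore $o(1)$.

After a rejection at step $i$, relations (14) and (25) give, for small $\gamma_1$,

$$|t_{i+j}-t^*|\le C2^j\le\eta L/2,\qquad 1\le j\le\ell+2.$$

Call $x_k$ *settled* if none of the steps $k-\ell,\ldots,k-1$ was a rejection. Then $x_k$ is settled whenever $t_k$ or $\hat t_k$ is at least $t_{\rm low}-1$. In particular, deletions and rejections occur only at settled points. Neither occurs for $k\le\ell$, since then $t_k\ge-C2^k\ge-L/4$.

*Step 2. Derivatives.* A dot denotes differentiation in $\theta$, with the steplengths held fixed. Let $\beta_k$ be the value of $|\psi_z|/2$ at $x_{k-1}$ if $k>k_0$ and step $k-1$ was a unit step. Otherwise, let $\beta_k=1$. By (14) and (26),

$$\gamma w\le\beta_k\le1,\qquad \beta_k=1-O(s_k).$$

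Let $b_k=|\partial_t\log m_2|$ at $x_k$. Define weights by $\omega_{k_0}=2^{-k_0}$ and

$$\omega_{k+1}=\begin{cases}\omega_k/2,&\text{for a unit step},\\ \omega_k/(\beta_kb_k),&\text{for a rejection}.\end{cases}$$

A rejection multiplies the weight by at most $C/w\le2^\ell$, and it is followed by $\ell$ unit steps. Hence, for $j\le k$, we have $\omega_k\le2^\ell\omega_j$, and $\omega_k\le\omega_j$ if $x_k$ is settled.

We claim that

$$|\dot y_k|\le L^{-6}|\dot t_k|,\qquad \omega_k|\dot t_k|=[1+O(kL^{-5})]\beta_k. \tag{27}$$

This is true at $k_0$. Assume it up to $k$. By (18) and (25), step $k$ multiplies $|\dot t|$ by $2\beta_{k+1}$ or by $b_k$, with a relative error $O(L^{-6}/w)=O(L^{-5})$. For a unit step, $\beta_k=1-O(L^{-10})$. This gives the second relation at $k+1$.

Since $\beta_{k+1}=1-o(1)$ at unsettled points, the weight bounds now imply $|\dot t_j|\le CL|\dot t_{k+1}|$ for $j\le k$. So

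$$|\dot y_{k+1}|\le CL^{-10}\sum_{j\le k}|\dot t_j|\le CL^{-7}|\dot t_{k+1}|,$$

and (27) is proved. It follows that

$$|d\hat t_k/d\theta|=(2+o(1))/\omega_k\ge\tfrac32\max_{j\le k}|\dot t_j|,\qquad\text{if }t_{\rm low}-1\le\hat t_k\le t_{\rm top}+1. \tag{28}$$

*Step 3. A variation inequality.* We divide the undeleted parameters into intervals, called *pieces*, starting with a single piece at time $k_0$. On a piece of time $k$, both $t_k$ and $\zeta_k$ are strictly monotone, by (27). Deletion therefore leaves at most two subintervals.

On each of them, (28) shows that $\hat t_k-R_k$ is strictly monotone, in one fixed direction, wherever its modulus is at most 1. So the accepted parameters form an interval, and so do the rejected ones. Split the latter according to the steplength. The resulting intervals are the pieces of time $k+1$.

For an interval $I$, let $\|\omega\|_I=\sup_I|\omega|+\mathrm{Var}_I\,\omega$. This norm is submultiplicative. Suppose that an interval $I$ within a piece is cut into subintervals $I'$, all but two of which have $t_k$-images of length at least $\gamma$. For these, (27) gives $\inf_{I'}\omega_k\le C|I'|$. Consequently,

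$$\sum_{I'}\|\omega_k\|_{I'}\le C(\|\omega_k\|_I+|I|). \tag{29}$$

Let $Z_k$ be the sum of $\|\omega_k\|_I$ over all the pieces of time $k$, and $Y_k$ the sum over the settled ones. Let $X_k$ be the sum of $\|\omega_{k+1}\|_I$ over the pieces created by a rejection at step $k$.

For $\ell\le k<2\ell$, there are at most $2^{k-\ell}$ settled pieces, each with constant weight $2^{-k}$. So $Y_k\le2^{-\ell}$.

For $k\ge2\ell$, cut the pieces of time $k-\ell$, as in (29), into intervals $I'$ with $t$-images of length at most 1. Follow the part of $I'$ that takes only unit steps. Suppose that it first meets the deletion zone after $j$ steps. It is then a single interval, on which $|z|\le C2^j$. By (14), one step later it has $t\le-L+C2^j$, and after $i$ steps, $j+2\le i\le\ell$, it has $t\ge-C2^i\ge-L/4$. It thus cannot meet the deletion zone again before time $k$. Hence $I'$ meets at most two settled pieces of time $k$, and

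$$Y_k\le C2^{-\ell}(1+Z_{k-\ell}). \tag{30}$$

Next, consider the rejected part of a settled piece. By (24), it is split into intervals with $t_k$-images of length $\asymp1$, except for two end intervals that may be shorter. On each of them, $\|1/b_k\|\le C$. By (26),

$$1/\beta_k=E(y_{k-1})/\sinh2|\zeta_{k-1}|+\coth2|\zeta_{k-1}|.$$

Here $|\zeta_{k-1}|$ is monotone, and $E(y_{k-1})$ has bounded variation by (27). So

$$\|1/\beta_k\|\le C(1+1/\inf|\zeta_{k-1}|)\le C/w.$$

If $|\zeta_{k-1}|\le1$, then $t_k=-L+O(1)$. This happens on only boundedly many of the intervals, and on the others $\|1/\beta_k\|\le C$. With (29), we obtain

$$X_k\le C(1+Y_k/w). \tag{31}$$

An unsettled piece is not cut, and its weight halves at each step. Therefore, $Z_k\le Y_k+2\max_{j<k}X_j$. By (30)–(31),

$$Z_k\le C+(C/K_2)\max_{j<k}Z_j,$$

where $C$ does not depend on $K_2$. Taking $K_2\ge2C$, we conclude that

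$$Z_k\le C,\qquad Y_k\le C/L,\qquad \ell\le k\le L^2. \tag{32}$$

In particular, by (27), the density of $t_k$ above $t_{\rm low}$ is at most $C/L$.

*Step 4. Decrease of the reference height.* Put $\Delta=L/(M\sqrt{\log L})$. Starting at time $\ell$, consider $\lceil2L/\Delta\rceil$ consecutive blocks of $M$ steps. They end at a time $o(L^2)$. Over this period, the following three events have total measure $o(1)$.

(a) The orbit is deleted. By (32), this has measure at most $Cw/L=O(L^{-2})$ per step.

(b) A rejection occurs at a step $k\le k_0+M-2$. Then $\hat t_k>t_{\rm top}$, so $|z_{k-1}|\le C\log L$ by (14). The total measure is $O(M\log L/L)$.

(c) We have $|\hat t_k-R_k|\le\varepsilon^{\eta/4}$, or a rejection falls under the exception in Lemma 5.1. By (24), (27), (28), and (32), this has measure $O(L^2\varepsilon^{\eta/4})$ per step.

Outside these events, Lemmas 4.1 and 5.1 show that the modified search agrees with the auxiliary process until $W_k\le\varepsilon^{2/3-\eta}$ first holds.

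Call the block starting at time $i$ *slow* if $t_k\ge\max\{t_{\rm low},R_i-\Delta\}$ for some $k\in(i,i+M]$. We always have $t_k\le R_i$. By (28), on the part of a piece where $t_k\ge t_{\rm low}$, the function $t_k-R_i$ is monotone, with slope of modulus at least $\gamma/\omega_k$. By (32), a given block is thus slow on a set of measure at most $CM\Delta/L=o(1)$.

By Markov's inequality, at least half of the blocks are not slow, except on a set of measure $o(1)$. Each such block lowers $R$ by $\Delta$ or brings it to $t_{\rm low}$. So $R$ reaches $t_{\rm low}$. The bound on $\|x_m-x_0\|$, and with it $m<N$, follows from (17) and Step 1. □

The test (3) allows the remembered heights to grow slowly, because $q$ decreases along the valley. Over $\rho^{1/3}$ iterations, this could undo Lemma 5.2. The next lemma rules it out, using the fact that all steplengths are powers of $\sigma$.

**Lemma 5.3.** Consider the modified search with $M=o(L)$. If $\rho$ is large and $W_m\le\varepsilon^{2/3-\eta}$ for some $m<N$, then $v_k\le C\varepsilon^{2/3-2\eta}$ for $m\le k\le N$.

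**Proof.** By (15), all later heights up to iteration $N$ are $O(\sqrt\varepsilon)$. The steps are therefore $o(1)$, and $|y_k|\ge\gamma$ for $m\le k\le N$. Define

$$\xi=t+2L/3-\tfrac13\log G_3(y).$$

Choose an odd multiple $\bar\xi$ of $\log(1/\sigma)$ with $\bar\xi=2\eta L+O(1)$. The points remembered at time $m$ have $\xi<\bar\xi$. Suppose that $k+1\le N$ is the first later index with $\xi_{k+1}>\bar\xi$.

By (3), $f(x_{k+1})\le f(x_j)$ for some $j\in[k-M+1,k]$. All the heights from index $j$ to $k$ are at most $Cv_{k+1}$. By (9) and (15),

$$v_{k+1}^2\le v_j^2+C\varepsilon M\sqrt{v_{k+1}}.$$

Since $v_{k+1}\ge\gamma\varepsilon^{2/3-2\eta}$, we get $t_{k+1}\le t_j+O(\varepsilon^\eta)$. Then $\|x_{k+1}-x_j\|\le CM\varepsilon^{1/3-\eta}$. As $\xi_j\le\bar\xi<\xi_{k+1}$, it follows that

$$\xi_j=\bar\xi+O(\varepsilon^\eta),\qquad \xi_{k+1}=\bar\xi+O(\varepsilon^\eta). \tag{33}$$

Let $j\le i\le k$. By (14) and Lemma 2.2,

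$$\gamma\varepsilon^{2/3+4\eta}\le v_i\le C\varepsilon^{2/3-2\eta},$$

so that $s_i+v_i/s_i=O(\varepsilon^\eta)$. If step $i$ is a unit step, we apply (20). If not, then $W_i\ge v_j$ and Lemma 4.1 give (22), and we apply (25) with $m_2/2=G_3s^2(1+O(s))$. In both cases,

$$\xi_{i+1}=-2\xi_i+2\log\alpha_i+O(\varepsilon^{\eta/2}).$$

Iterating from $j$ shows that $\xi_{k+1}$ is within $O(2^M\varepsilon^{\eta/2})=o(1)$ of an even multiple of $\log(1/\sigma)$. This contradicts (33). □

**Theorem 5.1.** Consider the modified nonmonotone search with $M=o(\log\rho/\log\log\rho)$. Then, as $\rho\to\infty$,

$$\log N/\log\rho\to1/3\quad\text{in probability}.$$

**Proof.** With probability tending to one, the index $m$ of Lemma 5.2 exists. From $x_m$, the iterates must still cover a distance of at least $\|x_0-x^*\|/4$. By Lemma 5.3 and (9), each step has length at most $C\varepsilon^{1/3-\eta}$. Thus, $N\ge\gamma\rho^{1/3-\eta}$, where $\eta$ is arbitrarily small. Theorem 2.1 supplies the upper bound. □

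## 6. Discussion and Conclusions

For the valleys of Assumption 1.1 and random starting points in (4), a nonmonotone line search with enough memory reduces the iteration count of Newton's method from order $\rho^{1/3}$ to order $\log\rho$. No correction step or special trial steplength is needed. The memory required to accept the unit steps has order $\log\rho$, which gives a quantitative counterpart of Theorem 3.2 in Ref. 2. The modified search shares this gain when the memory is long. When $M=o(\log\rho/\log\log\rho)$, it has the same exponent as the Armijo search.

The results have several limits. They are asymptotic in $\rho$, use exact Hessians, and concern a fixed relative accuracy $\tau$. They make no prediction for the particular runs tabulated in Ref. 2. The valley has one stiff direction, and the condition $\nabla^2c\succ0$ excludes the Rosenbrock function, for which $c$ is linear in one variable.

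Two questions remain open within this setting. Theorem 5.1 does not cover the memories between $\log\rho/\log\log\rho$ and $\log\rho$. Also, for the original search with a short memory, we have only the bounds of Theorems 2.1 and 4.2. That search backtracks to a height near $W_k$ rather than near $\rho^{-2/3}$, so its exponent may be different.

## References

1. GRIPPO, L., LAMPARIELLO, F., and LUCIDI, S., *A Nonmonotone Line Search Technique for Newton's Method*, SIAM Journal on Numerical Analysis, Vol. 23, pp. 707–716, 1986.
2. DAI, Y. H., *On the Nonmonotone Line Search*, Journal of Optimization Theory and Applications, Vol. 112, pp. 315–330, 2002.
3. TOINT, P. L., *An Assessment of Nonmonotone Line Search Techniques for Unconstrained Optimization*, SIAM Journal on Scientific Computing, Vol. 17, pp. 725–739, 1996.
4. CARTIS, C., SAMPAIO, P. R., and TOINT, P. L., *Worst-Case Evaluation Complexity of Nonmonotone Gradient-Related Algorithms for Unconstrained Optimization*, Optimization, Vol. 64, pp. 1349–1361, 2015.
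5. GRAPIGLIA, G. N., and SACHS, E. W., *A Generalized Worst-Case Complexity Analysis for Non-Monotone Line Searches*, arXiv:1911.06072, 2019.
6. MORÉ, J. J., GARBOW, B. S., and HILLSTROM, K. E., *Testing Unconstrained Optimization Software*, ACM Transactions on Mathematical Software, Vol. 7, pp. 17–41, 1981.
7. JARRE, F., *On Nesterov's Smooth Chebyshev–Rosenbrock Function*, Optimization Methods and Software, Vol. 28, pp. 478–484, 2013.
8. BROOKS, S., *Higher-Order Corrections to Optimisers Based on Newton's Method*, arXiv:2307.03820, 2023.
9. MÖLLER, R., *Exploring an Alternative Line-Search Method for Lagrange–Newton Optimization*, arXiv:2601.08431, 2026.
10. DAVIS, D., DRUSVYATSKIY, D., and JIANG, L., *Gradient Descent with Adaptive Stepsize Converges (Nearly) Linearly under Fourth-Order Growth*, arXiv:2409.19791, 2024.
11. GOULD, N. I. M., *On the Accurate Determination of Search Directions for Simple Differentiable Penalty Functions*, IMA Journal of Numerical Analysis, Vol. 6, pp. 357–372, 1986.
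12. PIANIGIANI, G., and YORKE, J. A., *Expanding Maps on Sets Which Are Almost Invariant: Decay and Chaos*, Transactions of the American Mathematical Society, Vol. 252, pp. 351–366, 1979.
13. LASOTA, A., and YORKE, J. A., *On the Existence of Invariant Measures for Piecewise Monotonic Transformations*, Transactions of the American Mathematical Society, Vol. 186, pp. 481–488, 1973.
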